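# A Note on the Solvability of the Smoothed Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshise and Kato stated that Chen and Mangasarian's smooth approximation to a linear complementarity problem has a solution, for every positive value of the smoothing parameter, if the matrix is positive semidefinite and the problem has a feasible interior point. This note gives a short, self-contained proof. We factor the smoothed equation, take logarithms, and minimize the squared residual over the interior of the feasible region. The only tools are the extreme value theorem and the vanishing of the gradient at an interior minimum.

**Keywords.** Linear complementarity problems, smoothing methods, feasible interior points, positive semidefinite matrices.

## 1 Introduction

Given $f:\mathbb{R}^n\to\mathbb{R}^n$, the complementarity problem asks for nonnegative vectors $x,y$ with $y=f(x)$ and $x^Ty=0$. An equivalent form is

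$$x_i=\max\{x_i-y_i,\,0\}\quad(i=1,\ldots,n),\qquad y=f(x). \tag{1}$$

Chen and Mangasarian [3] replaced $\max\{z,0\}$ by the smooth function

$$p(z,\alpha)=z+\frac1\alpha\log(1+e^{-\alpha z})=\frac1\alpha\log(1+e^{\alpha z}),\qquad \alpha>0,$$

which turns (1) into

$$x_i=p(x_i-y_i,\alpha)\quad(i=1,\ldots,n),\qquad y=f(x). \tag{2}$$

A continuation method follows the solution of (2) as $\alpha\to\infty$, so one needs to know that this solution exists. For $f(x)=Mx+q$, existence was proved in [3] when $M$ is both a $P_0$-matrix and an $R_0$-matrix. Yoshise and Kato [8, Theorem 2.4] stated it under the usual hypothesis of interior-point methods:

**Condition 1.1.**

**(i)** *There is a pair $(\bar x,\bar y)>0$ with $\bar y=M\bar x+q$.*

**(ii)** *$v^TMv\ge0$ for all $v\in\mathbb{R}^n$. The matrix $M$ need not be symmetric.*

Later work studied such systems in greater generality. Chen and Harker [2] treated existence and uniqueness of the trajectory for a class of smoothing functions. Chen and Chen [1] gave a continuation method that covers monotone nonlinear problems with a feasible interior point. Gowda and Tawhid [4] developed a general theory of trajectories of $P_0$-equations. From that theory, Haddou and Maheux [5, Theorem 3.1] deduced the solvability of (2) for large $\alpha$, when $f$ is a continuous $P_0$-function and the solution set of (1) is nonempty and compact.

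The contribution of this note is a simpler proof of the theorem of [8]. Its ingredients have the following sources. Minimizing a squared residual, and showing that a stationary point is a solution, is the plan of [3] and [8]. The use of a barrier and the estimate (4) below are standard in the study of the path of centers [6, 7]. Haddou and Maheux [5] also relate smoothed equations to the products $x_iy_i$. The step we have not seen elsewhere is the choice of the residual (3). It vanishes exactly at the solutions of (2), acts as its own barrier, and bounds the products $x_iy_i$.

Section 2 contains the whole proof and uses no cited result. Section 3 compares it with earlier arguments and records two by-products.

## 2 The existence of a solution of the smoothed system

We begin by factoring the smoothed equation.

**Lemma 2.1.** *Let $\alpha>0$ and $s,t\in\mathbb{R}$. Then $s=p(s-t,\alpha)$ if and only if $(e^{\alpha s}-1)(e^{\alpha t}-1)=1$.*

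*Proof:* The first equation says $e^{\alpha s}-1=e^{\alpha(s-t)}$. Multiplying by $e^{\alpha t}$ shows that this is equivalent to $e^{\alpha s}e^{\alpha t}-e^{\alpha s}-e^{\alpha t}=0$, which is the second equation. ∎

**Theorem 2.2** (Theorem 2.4 of [8]). *Let $f(x)=Mx+q$ satisfy Condition 1.1. Then (2) has a solution for every $\alpha>0$.*

*Proof:* Throughout, $y$ stands for $Mx+q$. On the open set $S=\{x: x>0,\ y>0\}$, which contains $\bar x$, define $r=(r_1,\ldots,r_n)^T$ by

$$r_i(x)=\log(e^{\alpha x_i}-1)+\log(e^{\alpha y_i}-1). \tag{3}$$

By Lemma 2.1, it is enough to find a zero of $r$.

*The Euclidean norm $\|r\|$ attains its minimum on $S$.* Put $c=\|r(\bar x)\|$ and consider the closed set

$$K=\{x:\ x\ge0,\ y\ge0,\ \ e^{-c}\le(e^{\alpha x_i}-1)(e^{\alpha y_i}-1)\le e^{c}\ \text{ for all } i\}.$$

The lower bound excludes $x_i=0$ and $y_i=0$. Hence $K=\{x\in S:\ |r_i(x)|\le c\text{ for all }i\}$, and $\bar x\in K$. Since $e^u-1\ge u$, the upper bound gives $\alpha^2x_iy_i\le e^c$ on $K$. Expanding $(x-\bar x)^T(y-\bar y)=(x-\bar x)^TM(x-\bar x)\ge0$, we get

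$$\bar y^Tx+\bar x^Ty\ \le\ x^Ty+\bar x^T\bar y\ \le\ ne^c/\alpha^2+\bar x^T\bar y\qquad(x\in K). \tag{4}$$

As $(\bar x,\bar y)>0$ and $(x,y)\ge0$, the set $K$ is bounded, and so compact. A minimizer of $\|r\|$ on $K$ is also a minimizer on $S$, because $\|r\|>c=\|r(\bar x)\|$ on $S\setminus K$.

*The minimum is zero.* The Jacobian of $r$ is $D_x+D_yM$, where

$$D_x=\operatorname{diag}\Big(\frac{\alpha}{1-e^{-\alpha x_i}}\Big),\qquad D_y=\operatorname{diag}\Big(\frac{\alpha}{1-e^{-\alpha y_i}}\Big)$$

have positive diagonal entries. Since $S$ is open, the gradient of $\frac12\|r\|^2$ vanishes at the minimizer, that is, $D_xr+M^TD_yr=0$. Taking the inner product with $v=D_yr$ gives

$$0=r^TD_yD_xr+v^TMv\ \ge\ r^TD_yD_xr .$$

The matrix $D_yD_x$ is positive definite, so $r=0$. ∎

## 3 Comparison and remarks

The argument of [8] minimizes

$$\phi(x)=\frac12\sum_{i=1}^n(e^{-\alpha x_i}+e^{-\alpha y_i}-1)^2,\qquad y=Mx+q .$$

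This function is bounded on $S$, and its level set through $\bar x$ may be unbounded. For example, take $n=1$, $M=0$, $q=1$, $\bar x=1$ and $e^{-\alpha}=3/4$. Then $\phi(x)=\frac12(e^{-\alpha x}-\frac14)^2\le\phi(\bar x)$ for all $x\ge1$.

Accordingly, the proof in [8] works with levels below a threshold that depends on $(\bar x,\bar y)$. It bounds those level sets by logarithmic estimates and an argument with divergent subsequences, and then appeals to [3] for the conclusion. It also needs one of those level sets to be nonempty. This is not checked in [8], and the example shows that $\bar x$ need not supply such a point.

With the residual (3), the level set through $\bar x$ is already compact, by the single estimate (4). The threshold, the subsequences, the question of nonemptiness and the appeal to [3] all disappear.

The papers [1, 2, 4] address broader classes of mappings or smoothing functions. Our account of them rests on their abstracts and on [5], and we have not compared their proofs with ours line by line. The proof above needs no general theory of trajectories. It uses no degree theory, fixed point theorem, homotopy or implicit function theorem, and it does not assume that (1) or the equations of the path of centers are solvable.

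The same proof covers smooth monotone mappings and, with a few more lines, gives uniqueness and a converse. We do not claim these statements as new.

**Corollary 3.1.** *Let $\alpha>0$. Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, with $(x-x')^T(f(x)-f(x'))\ge0$ for all $x,x'$. Then (2) has a solution if and only if some $\bar x>0$ satisfies $f(\bar x)>0$. The solution is then unique.*

*Proof:* Suppose that such an $\bar x$ exists, and repeat the proof of Theorem 2.2 with $y=f(x)$ and $\bar y=f(\bar x)$. Continuity of $f$ keeps $S$ open and $K$ closed, and monotonicity gives (4). In the last step, $M$ is replaced by the Jacobian $f'(x)$, which satisfies

$$v^Tf'(x)v=\lim_{\tau\downarrow0}\tau^{-1}v^T\big(f(x+\tau v)-f(x)\big)\ge0 .$$

Conversely, let $(x,y)$ solve (2). Then $x>0$ because $p>0$, and Lemma 2.1 then forces $y>0$.

Finally, let $(x',y')$ be another solution. By Lemma 2.1, $x_i>x_i'$ implies $y_i<y_i'$, and $x_i<x_i'$ implies $y_i>y_i'$. Thus $x\ne x'$ would give $(x-x')^T(y-y')<0$, contrary to monotonicity. ∎
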